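# A short proof of asymptotic normality for shift estimation on compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract** A fixed number of translates of an unknown function on a compact Lie group are observed in Gaussian white noise of level $\epsilon\to0$. Bigot, Loubes and Vimond proved that the shifts which best align the low-pass filtered observations are asymptotically normal. We give a short proof of their theorem. It rests on one exact identity, obtained from the first-order condition by integration by parts, and it does not use the Hessian of the criterion. We assume that the template is fixed by no nontrivial shift and has square integrable first derivatives, and that the filtered noise and its first derivatives vanish in mean square. These conditions follow from the original hypotheses. As is implicit in the original theorem, the true shifts must be interior to the search set. On the $p$-dimensional torus, the condition on the frequency cut-off is relaxed from $\epsilon\ell_\epsilon^{p+2}\to0$ to $\epsilon^2\ell_\epsilon^{p+2}\to0$. For two curves on the circle, the latter condition cannot be weakened to boundedness.

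**Keywords** Image registration · Compact Lie group · M-estimation · Procrustes analysis · Asymptotic normality · White noise model

**Mathematics Subject Classification** Primary 62F12 · Secondary 62G20

## 1 Introduction

Several noisy pictures of one object have to be brought into a common position before they can be averaged. When the object is unknown, the pictures can only be aligned with each other. The displacements are then a finite dimensional parameter lying in a group, and the object is an infinite dimensional nuisance parameter. A basic question is how accurately the displacements are recovered.

Bigot, Loubes and Vimond [1] studied this question in the model

$$dY_j(g)=f^*(h_j^{*-1}g)\,dg+\epsilon\,dW_j(g),\qquad g\in G,\quad j=1,\dots,J. \tag{1.1}$$

Here $G$ is a compact Lie group, $f^*:G\to\mathbb R$ is the unknown template, the $h_j^*\in G$ are the unknown shifts, and the $W_j$ are independent white noises. The number $J\ge2$ is fixed and $\epsilon\to0$. Their estimator keeps finitely many Fourier coefficients of each image, and shifts the filtered images so as to minimize their dispersion about their mean. Their main result [1, Theorem 4.1] says that, in an exponential chart, the error divided by $\epsilon$ has a Gaussian limit with an explicit covariance matrix.

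The criterion comes from work on shifted curves by Gamboa, Loubes and Maza [3] and Vimond [10], and is a form of Gower's generalized Procrustes criterion [4]. In [1], as in [10], normality is derived from a Taylor expansion of the gradient. The criterion in [1] is split into parts of degree zero, one and two in the noise. The gradient of each part is studied at the true parameter, and then the diagonal and off-diagonal blocks of the three Hessians are studied uniformly over the chart. This last stage brings in four further hypotheses [1, (4.8)–(4.11)]. We know of no other proof for a general compact Lie group. For finite point clouds, perturbation analysis of Procrustes fits goes back to Sibson [7]. Luo [5] recently gave a Gaussian expansion with explicit error bounds for the orthogonal group, by comparing the estimator with a Riemannian Newton step.

The contribution of this paper is a short, self-contained proof of [1, Theorem 4.1]. The first-order condition for the estimator is bilinear in the aligned images and contains a single derivative, which integration by parts can move from one factor to the other. This gives an exact identity, (A.3) below, in which no factor is differentiated twice. To pass to the limit in it, we only need the filtered images and their first derivatives to converge in $\mathbb L^2$. Apart from identifiability and the requirement that the true shifts be interior to the search set, our assumptions serve only to ensure this convergence. The four uniform hypotheses are dropped, larger cut-offs are allowed, and the Fourier coefficients of $f^*$ need not be invertible.

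Several ingredients are borrowed. The first-order condition is the classical one of Procrustes analysis [4, 8], and the final absorption of the remainder is standard for estimating equations [9, Sect. 5.3]. Dalalyan, Golubev and Tsybakov [2] showed that the second-order risk in locating a smooth symmetric signal on the circle is governed by the risk in estimating its derivative. Our use of the independence of a Gaussian mean and its residuals is the analogue of their splitting of the data into even and odd parts.

Section 2 sets out the notation and the assumptions on the template. Section 3 defines the estimator and states its consistency. Section 4 contains the limit theorems, the comparison with [1] and some examples. The proofs are in the Appendix, and none of them uses a result of [1].

## 2 The shift model

### 2.1 Translations and derivatives on a compact Lie group

Let $G$ be a compact Lie group of dimension $p\ge1$, with identity $e$, Haar probability measure $dg$ and Lie algebra $\mathcal G$. We fix a basis $x^1,\dots,x^p$ of $\mathcal G$ and use it to identify $\mathcal G$ with $\mathbb R^p$, with Euclidean norm $|\cdot|$. Let $\mathbb L^2(G)$ be the space of real square integrable functions, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

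Let $\hat G$ be the set of irreducible unitary representations $\pi$ of $G$, up to equivalence, and let $d_\pi$ be the dimension of $\pi$. The Peter–Weyl theorem [6, Chap. 3] states that the smooth functions $\sqrt{d_\pi}\,\pi_{kl}$ form an orthonormal basis of the complexification of $\mathbb L^2(G)$. With $\pi(a)=\int_G a(g)\pi(g^{-1})\,dg$, it gives

$$\langle a,b\rangle=\sum_{\pi\in\hat G}d_\pi\,\Re\langle\pi(a),\pi(b)\rangle_{HS}, \tag{2.1}$$

where $\langle A,B\rangle_{HS}=\operatorname{Tr}(\overline A^TB)$.

For $h\in G$, put $T_ha(g)=a(hg)$. The $T_h$ are isometries of $\mathbb L^2(G)$, they satisfy $T_{hh'}=T_{h'}T_h$, and the map $(h,a)\mapsto T_ha$ is jointly continuous. For smooth $a$ and $x\in\mathcal G$, put

$$\partial_xa=\frac{d}{dt}\Big|_{t=0}T_{\exp(tx)}a .$$

This is linear in $x$. In the Fourier domain, $\pi(T_ha)=\pi(a)\pi(h)$ and $\pi(\partial_xa)=\pi(a)\,d_e\pi(x)$, where $d_e\pi$ is the differential of $\pi$ at $e$. For smooth $a$ and $b$,

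$$\langle\partial_xa,b\rangle=-\langle a,\partial_xb\rangle,\qquad\text{and in particular}\quad\langle\partial_xa,a\rangle=0, \tag{2.2}$$

$$\partial_xT_ha=T_h\,\partial_{\mathrm{Ad}_hx}\,a,\qquad T_{\exp x}a-a=\int_0^1T_{\exp(tx)}\,\partial_xa\,dt. \tag{2.3}$$

Formula (2.2) follows by differentiating $\langle T_{\exp(tx)}a,T_{\exp(tx)}b\rangle=\langle a,b\rangle$. The two formulas in (2.3) follow from $h\exp(tx)=\exp(t\,\mathrm{Ad}_hx)\,h$ and from the fundamental theorem of calculus.

### 2.2 The filtered observations

In (1.1), $f^*\in\mathbb L^2(G)$. For each $j$, the integrals $\int a\,dW_j$, $a\in\mathbb L^2(G)$, form a centered Gaussian process with covariance $\langle a,b\rangle$. The first image is taken as the reference, so that

$$h^*=(h_1^*,\dots,h_J^*)\in\mathcal A_0=\{e\}\times G^{J-1}.$$

As in [1], let $\hat G_\epsilon$ be finite subsets of $\hat G$, closed under complex conjugation, which increase to $\hat G$ as $\epsilon\downarrow0$. Let $E_\epsilon$ be the space of real functions whose Fourier coefficients vanish outside $\hat G_\epsilon$. It consists of smooth functions, is invariant under every $T_h$, and has dimension

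$$N_\epsilon=\sum_{\pi\in\hat G_\epsilon}d_\pi^2 .$$

The orthogonal projection $P_\epsilon$ onto $E_\epsilon$ commutes with the $T_h$, and $P_\epsilon f^*\to f^*$. The filtered observations are $P_\epsilon Y_j=\sum_r(\int\phi_r\,dY_j)\,\phi_r$, where $(\phi_r)$ is any orthonormal basis of $E_\epsilon$. We define $P_\epsilon W_j$ in the same way.

### 2.3 Assumptions on the template

**Assumption 2.1** If $T_hf^*=f^*$, then $h=e$.

**Assumption 2.2** For every $x\in\mathcal G$, $\ \sum_{\pi\in\hat G}d_\pi\|\pi(f^*)\,d_e\pi(x)\|_{HS}^2<\infty$.

The second assumption says that $f^*$ has square integrable first derivatives. By (2.1), it implies that $\partial_xP_\epsilon f^*$ converges in $\mathbb L^2(G)$ as $\epsilon\to0$. We denote the limit by $\partial_xf^*$. It is linear in $x$ and has Fourier coefficients $\pi(f^*)\,d_e\pi(x)$. Define

$$\Gamma=\big(\langle\partial_{x^k}f^*,\partial_{x^l}f^*\rangle\big)_{1\le k,l\le p},\qquad \xi_j=\Big(\int_G(\partial_{x^k}f^*)(h_j^{*-1}g)\,dW_j(g)\Big)_{1\le k\le p}.$$

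The vectors $\xi_1,\dots,\xi_J$ are independent with law $N(0,\Gamma)$.

## 3 The matching criterion

For $h\in\mathcal A_0$, let

$$M_\epsilon(h)=\frac1J\sum_{j=1}^J\Big\|T_{h_j}P_\epsilon Y_j-\frac1J\sum_{i=1}^JT_{h_i}P_\epsilon Y_i\Big\|^2 .$$

By (2.1), this is the criterion [1, (3.3)]. Fix a compact set $K\subset\mathcal A_0$ containing $h^*$, and let $\hat h_\epsilon=(\hat h_1,\dots,\hat h_J)$ be any measurable minimizer of $M_\epsilon$ over $K$. The choice $K=\mathcal A_0$ is allowed.

**Theorem 3.1** *If Assumption 2.1 holds and $\epsilon^2N_\epsilon\to0$, then $\hat h_\epsilon\to h^*$ in probability.*

## 4 Asymptotic normality

### 4.1 Expansion at the true shifts

Put $S_\epsilon(x)=\sum_{\pi\in\hat G_\epsilon}d_\pi\|d_e\pi(x)\|_{HS}^2$. Our condition on the filter is

$$\epsilon^2N_\epsilon\to0\qquad\text{and}\qquad\epsilon^2S_\epsilon(x)\to0\quad\text{for every }x\in\mathcal G. \tag{4.1}$$

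By (A.1) below, it means that $\epsilon P_\epsilon W_j$ and its first derivatives tend to zero in mean square.

Let $\log$ be the inverse of $\exp$ on a small neighborhood of $e$, extended by $0$ elsewhere. We measure the error by

$$v_j=\log(h_j^{*-1}\hat h_j)\in\mathcal G,\qquad j=1,\dots,J.$$

Note that $v_1=0$.

**Theorem 4.1** *Suppose that Assumptions 2.1 and 2.2 and condition (4.1) hold, and that $K$ is a neighborhood of $h^*$ in $\mathcal A_0$. Then $\Gamma$ is positive definite and, for $j=2,\dots,J$,*

$$\epsilon^{-1}v_j\longrightarrow\Gamma^{-1}(\xi_1-\xi_j)\quad\text{in probability as }\epsilon\to0 .$$

### 4.2 The estimator in an exponential chart

We now turn to the coordinates used in [1]. Let $\mathcal V$ be an open neighborhood of $0\in\mathcal G$ on which $\exp$ is a diffeomorphism onto its image, and let $\mathcal U\subset\mathcal V$ be compact. Suppose that, for given $\tilde h_2,\dots,\tilde h_J\in G$,

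$$h_j^*=\tilde h_j\exp(u_j^*)\quad\text{with }u_j^*\text{ in the interior of }\mathcal U,\qquad j=2,\dots,J. \tag{4.2}$$

Write $u^*=(u_2^*,\dots,u_J^*)$, and let $\hat u_\epsilon=(\hat u_2,\dots,\hat u_J)$ be a measurable minimizer over $\mathcal U^{J-1}$ of

$$(u_2,\dots,u_J)\longmapsto M_\epsilon\big(e,\tilde h_2\exp u_2,\dots,\tilde h_J\exp u_J\big).$$

Define the invertible linear maps $D_j:\mathcal G\to\mathcal G$ by

$$D_jx=\frac d{dt}\Big|_{t=0}\exp(-u_j^*)\exp(u_j^*+tx).$$

They are written $d_{u_j^*}\exp$ in [1]. The matrix $\Sigma$ of [1] has entries

$$\Sigma_{(i,k),(j,l)}=\Big(\delta_{ij}-\frac1J\Big)\sum_{\pi\in\hat G}d_\pi\,\Re\big\langle\pi(f^*)\,d_e\pi(D_ix^k),\ \pi(f^*)\,d_e\pi(D_jx^l)\big\rangle_{HS} \tag{4.3}$$

for $2\le i,j\le J$ and $1\le k,l\le p$.

**Theorem 4.2** *Under Assumptions 2.1 and 2.2 and conditions (4.1) and (4.2), the matrix $\Sigma$ is positive definite and*

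$$\epsilon^{-1}(\hat u_\epsilon-u^*)\longrightarrow N(0,\Sigma^{-1})\quad\text{in distribution as }\epsilon\to0 .$$

The interior condition in (4.2) is not written out in [1], but it is used there when the gradient is set to zero at $\hat u_\epsilon$. It cannot be omitted. If $\mathcal U$ is a ball with $u_2^*$ on its boundary, then $\hat u_2-u_2^*$ stays in a closed half-space, which rules out a nondegenerate Gaussian limit. We therefore read it as part of the original statement.

### 4.3 Comparison with the original hypotheses

In the setting of Sect. 4.2, the hypotheses of [1, Theorem 4.1] are the following.

(a) The template is *not shift-invariant*: no closed subgroup $H$ other than $\{e\}$ and $G$ satisfies $f^*(\cdot\,h)=f^*$ for all $h\in H$.

(b) The template is *regular*: every $\pi(f^*)$ is zero or invertible.

(c) $\epsilon^2N_\epsilon\to0$.

(d) For $2\le j\le J$ and $1\le k\le p$,

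$$\epsilon\sum_{\pi\in\hat G_\epsilon}d_\pi^2\|d_e\pi(D_jx^k)\|_{HS}^2\to0,\qquad\sum_{\pi\in\hat G}d_\pi\|\pi(f^*)\,d_e\pi(D_jx^k)\|_{HS}^2<\infty .$$

(e) Four further limits [1, (4.8)–(4.11)], involving the first and second differentials of $\exp$, hold uniformly over $\mathcal U$.

**Proposition 4.1** *Conditions (a) and (b) imply Assumption 2.1. Conditions (c) and (d) imply Assumption 2.2 and (4.1).*

Thus Theorem 4.2 contains [1, Theorem 4.1], with the same estimator and the same covariance matrix, and (e) is not needed.

### 4.4 The torus and the rotation group

Let $G=(\mathbb R/\mathbb Z)^p$ and keep the frequencies $\ell\in\mathbb Z^p$ with $|\ell|_\infty\le\ell_\epsilon$, where $\ell_\epsilon\uparrow\infty$. Then (4.1) reads $\epsilon^2\ell_\epsilon^{p+2}\to0$, whereas (d) requires $\epsilon\ell_\epsilon^{p+2}\to0$. The usual cut-off $\ell_\epsilon\asymp\epsilon^{-2/(2s+p)}$ for estimating a template of smoothness $s$ satisfies (4.1) for all $s>1$. It satisfies (d) only for $s>2+p/2$.

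Let $G=\mathrm{SO}(3)$ and keep the representations of degree $\ell\le\ell_\epsilon$. Here $d_\pi=2\ell+1$, and for a unit speed rotation $x$ the eigenvalues of $d_e\pi(x)$ are $\mathrm ik$, $|k|\le\ell$. Hence (4.1) reads $\epsilon^2\ell_\epsilon^5\to0$, whereas (d) requires $\epsilon\ell_\epsilon^6\to0$.

The last result shows that the second limit in (4.1) cannot in general be replaced by boundedness. It plays no part in the proofs of the theorems.

**Proposition 4.2** *Let $G=\mathbb R/\mathbb Z$, $x^1=1$, $J=2$, $K=\mathcal A_0$ and $\hat G_\epsilon=\{|\ell|\le\ell_\epsilon\}$. Suppose that Assumptions 2.1 and 2.2 hold and that $\epsilon^2S_\epsilon(1)\to c\in(0,\infty)$. Then*

$$\epsilon^{-1}v_2\longrightarrow N\Big(0,\ \frac2\Gamma+\frac c{\Gamma^2}\Big)\quad\text{in distribution.}$$

The excess over the variance $2/\Gamma$ of Theorem 4.1 is the counterpart of the variance term in the second-order risk of [2].

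## Appendix

We align the filtered images once with the true shifts and once with the estimated ones. Put $s_j=h_j^{*-1}\hat h_j$ and

$$y_j=T_{h_j^*}P_\epsilon Y_j=P_\epsilon f^*+\epsilon z_j,\qquad\hat y_j=T_{\hat h_j}P_\epsilon Y_j=T_{s_j}y_j ,$$

where $z_j=T_{h_j^*}P_\epsilon W_j$. Let $m$ and $\hat m$ be the averages of the $y_j$ and of the $\hat y_j$. Other averages over $j=1,\dots,J$ are denoted by a bar.

The $T_h$ are isometries of $E_\epsilon$, so the $z_j$ are independent standard Gaussian vectors in $E_\epsilon$. Therefore

$$\mathbb E\|z_j\|^2=N_\epsilon,\qquad\mathbb E\|\partial_xz_j\|^2=S_\epsilon(x). \tag{A.1}$$

Indeed, the second expectation is the squared Hilbert–Schmidt norm of $\partial_x$ on $E_\epsilon$, which can be computed in the basis $\sqrt{d_\pi}\,\pi_{kl}$ of the complexification. Since $\partial_x\pi(g)=d_e\pi(x)\pi(g)$ and $\pi(g)$ is unitary, each $\pi\in\hat G_\epsilon$ contributes $d_\pi\|d_e\pi(x)\|_{HS}^2$.

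Unless stated otherwise, limits of random quantities are in probability, and for functions they refer to the norm of $\mathbb L^2(G)$. We write $o_P(1)$ for a number, vector or function which tends to zero in this sense.

**Proof of Theorem 3.1** By (A.1), $y_j\to f^*$ for every $j$. The inequality $M_\epsilon(\hat h_\epsilon)\le M_\epsilon(h^*)$ gives

$$\sum_j\|\hat y_j-\hat m\|^2\le\sum_j\|y_j-m\|^2\longrightarrow0 .$$

As $\hat y_1=y_1\to f^*$, it follows that $\hat y_j\to f^*$ for every $j$. Hence

$$\|T_{s_j}f^*-f^*\|\le\|f^*-y_j\|+\|\hat y_j-f^*\|\longrightarrow0 .$$

By Assumption 2.1 and compactness, the continuous function $h\mapsto\|T_hf^*-f^*\|$ is bounded away from zero outside any open neighborhood of $e$. So $s_j\to e$. □

**Proof of Theorem 4.1** Apply the second formula of (2.3) to $P_\epsilon f^*$ and let $\epsilon\to0$. This gives $\|T_{\exp(tx)}f^*-f^*\|\le|t|\,\|\partial_xf^*\|$. If $x^T\Gamma x=\|\partial_xf^*\|^2$ vanishes, Assumption 2.1 forces $\exp(tx)=e$ for all $t$, so $x=0$. Thus $\Gamma$ is positive definite.

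Let $|v|=\max_j|v_j|$. By Theorem 3.1, $|v|\to0$, and with probability tending to one $\hat h_\epsilon$ is interior to $K$ and $s_j=\exp v_j$ for all $j$. Equalities involving the estimator are understood on this event.

*An exact identity.* Since the $T_h$ are isometries,

$$M_\epsilon(h)=\frac1J\sum_j\|P_\epsilon Y_j\|^2-\Big\|\frac1J\sum_jT_{h_j}P_\epsilon Y_j\Big\|^2 .$$

For $j\ge2$, replacing $\hat h_j$ by $\hat h_j\exp(tx)$ replaces $\hat y_j$ by $T_{\exp(tx)}\hat y_j$. The derivative of the criterion at $t=0$ is $-\frac2J\langle\hat m,\partial_x\hat y_j\rangle$, and it must vanish. By (2.2),

$$\langle\partial_x\hat m,\hat y_j\rangle=0\qquad\text{for all }x\in\mathcal G. \tag{A.2}$$

This also holds for $j=1$, because the left sides for $j=1,\dots,J$ add up to $J\langle\partial_x\hat m,\hat m\rangle=0$. We deduce that, for all $j$ and $x$,

$$\langle\partial_x\hat m,\ \hat y_j-y_j\rangle-\langle\partial_xy_j,\ \hat m-m\rangle=-\epsilon\,\langle\partial_xm,\ z_j-\bar z\rangle. \tag{A.3}$$

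To see this, expand the left side into four terms. The first vanishes by (A.2), and the next two cancel by (2.2). The last is $\langle\partial_xy_j,m\rangle$, which equals $-\langle\partial_xm,y_j-m\rangle$ by (2.2) again.

*The left side of (A.3).* By Assumption 2.2, (4.1) and (A.1),

$$\partial_{x^k}y_j=\partial_{x^k}P_\epsilon f^*+\epsilon\,\partial_{x^k}z_j\longrightarrow\partial_{x^k}f^*,\qquad k=1,\dots,p .$$

Write (2.3) in coordinates. Since $s_j\to e$, $v_j\to0$ and $(h,a)\mapsto T_ha$ is continuous at each point $(e,\partial_{x^k}f^*)$, we get

$$\partial_x\hat y_j=\sum_k(\mathrm{Ad}_{s_j}x)_k\,T_{s_j}\partial_{x^k}y_j=\partial_xf^*+o_P(1),$$

$$\hat y_j-y_j=\sum_k(v_j)_k\int_0^1T_{\exp(tv_j)}\,\partial_{x^k}y_j\,dt=\partial_{v_j}f^*+o_P(1)\,|v| .$$

Averaging over $j$ gives $\partial_x\hat m=\partial_xf^*+o_P(1)$ and $\hat m-m=\partial_{\bar v}f^*+o_P(1)|v|$. The left sides of (A.3) for $x=x^1,\dots,x^p$ therefore form the vector

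$$\Gamma(v_j-\bar v)+o_P(1)\,|v| .$$

*The right side of (A.3).* This side does not involve the estimator. Split $\partial_xm=\partial_xP_\epsilon f^*+\epsilon\,\partial_x\bar z$. For the first part,

$$\langle\partial_{x^k}P_\epsilon f^*,z_j\rangle=\int_G(\partial_{x^k}P_\epsilon f^*)(h_j^{*-1}g)\,dW_j(g)\longrightarrow(\xi_j)_k$$

in mean square, because the integrands converge in $\mathbb L^2(G)$. For the second part, the Gaussian vector $z_j-\bar z$ is independent of $\bar z$, and its covariance is $(1-1/J)$ times the identity. Hence

$$\mathbb E\,\langle\epsilon\,\partial_x\bar z,\ z_j-\bar z\rangle^2\le\epsilon^2\,\mathbb E\|\partial_x\bar z\|^2=\epsilon^2S_\epsilon(x)/J\longrightarrow0 .$$

The right sides of (A.3) for $x=x^1,\dots,x^p$ therefore form the vector $-\epsilon\,(\xi_j-\bar\xi+o_P(1))$.

*Conclusion.* Equate the two vectors and subtract the equation for $j=1$. As $v_1=0$,

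$$\Gamma v_j=\epsilon(\xi_1-\xi_j)+o_P(1)\,(|v|+\epsilon),\qquad j=2,\dots,J .$$

Since $\Gamma$ is invertible, $(1-o_P(1))|v|\le O_P(\epsilon)$. Thus $|v|=O_P(\epsilon)$, the remainder is $o_P(1)\,\epsilon$, and the theorem follows. □

**Proof of Theorem 4.2** Apply Theorem 4.1 with $K=\{e\}\times\prod_{j\ge2}\tilde h_j\exp(\mathcal U)$, which is a compact neighborhood of $h^*$ by (4.2), and with $\hat h_j=\tilde h_j\exp\hat u_j$. With probability tending to one,

$$\hat u_j=(\exp|_{\mathcal V})^{-1}\big(\exp(u_j^*)\exp(v_j)\big).$$

The right side is a smooth function of $v_j$ near $0$, with value $u_j^*$ and differential $D_j^{-1}$ at $0$. Hence

$$\epsilon^{-1}(\hat u_j-u_j^*)\longrightarrow D_j^{-1}\Gamma^{-1}(\xi_1-\xi_j),\qquad j=2,\dots,J .$$

Let $D=\operatorname{diag}(D_2,\dots,D_J)$. Let $I$ be the identity matrix and $\mathbb I$ the matrix of ones, both of size $J-1$. The limit is a centered Gaussian vector with the positive definite covariance matrix

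$$D^{-1}\big[(I+\mathbb I)\otimes\Gamma^{-1}\big](D^{-1})^T .$$

By (2.1) and (4.3), $\Sigma=D^T\big[(I-\mathbb I/J)\otimes\Gamma\big]D$. As $\mathbb I^2=(J-1)\mathbb I$, we have $(I+\mathbb I)(I-\mathbb I/J)=I$. So the covariance matrix is $\Sigma^{-1}$. □

**Proof of Proposition 4.1** Let $H$ be the closed subgroup $\{h:T_hf^*=f^*\}$, and let $h\in H$. Then $\pi(f^*)\pi(h)=\pi(f^*)$, so (b) gives $\pi(h)=\mathrm{Id}$ whenever $\pi(f^*)\ne0$. The Fourier coefficients $\pi(h)\pi(f^*)$ of $f^*(\cdot\,h)$ are thus those of $f^*$, and $f^*(\cdot\,h)=f^*$. By (a), $H$ is $\{e\}$ or $G$.

If $H=G$, then $f^*$ is invariant under every subgroup. But $G$ contains a nontrivial torus, namely the closure of a nontrivial one-parameter subgroup, and hence a subgroup of order two. This contradicts (a). So $H=\{e\}$.

The square roots of $S_\epsilon(x)$ and of the series in Assumption 2.2 are subadditive and homogeneous in $x$. It is therefore enough to check Assumption 2.2 and the second limit in (4.1) on the basis $D_2x^1,\dots,D_2x^p$. There they follow from (d), since $\epsilon^2d_\pi\le\epsilon d_\pi^2$ for $\epsilon\le1$. The first limit in (4.1) is (c). □

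**Proof of Proposition 4.2** Write $L=\ell_\epsilon$, denote derivatives by primes, and put $b=(P_\epsilon f^*)'$. Then $\epsilon^2\asymp L^{-3}$, $\|b\|^2\to\Gamma>0$ and $\|b'\|=O(L)$. Theorem 3.1 applies, so $v_2\to0$.

With probability tending to one, $v_2$ maximizes $t\mapsto\langle y_1,T_ty_2\rangle$, so that $\langle y_1',T_{v_2}y_2\rangle=0$. By (2.2) and (2.3), this gives

$$v_2\int_0^1\langle y_1',T_{tv_2}y_2'\rangle\,dt=-\langle y_1',y_2\rangle=\epsilon\,\langle m',z_1-z_2\rangle. \tag{A.4}$$

Given $\bar z$, the last inner product has law $N(0,2\|m'\|^2)$. The mean of $\|m'\|^2=\|b+\epsilon\bar z'\|^2$ tends to $\Gamma+c/2$, and its variance is $O(\epsilon^2L^2+\epsilon^4L^5)=O(1/L)$. Hence $\langle m',z_1-z_2\rangle\to N(0,2\Gamma+c)$ in distribution.

It remains to show that the integral in (A.4) tends to $\Gamma$. We have $\langle y_1',T_ty_2'\rangle=\langle b,T_tb\rangle+R(t)$, where

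$$R(t)=\epsilon\langle z_1',T_tb\rangle+\epsilon\langle b,T_tz_2'\rangle+\epsilon^2\langle z_1',T_tz_2'\rangle .$$

By joint continuity, $\langle b,T_{tv_2}b\rangle\to\Gamma$ uniformly in $t\in[0,1]$. The first two terms of $R(t)$ are centered Gaussian with variance $\epsilon^2\|b'\|^2=O(1/L)$. Given $z_2$, the third is centered Gaussian with variance $\epsilon^4\|z_2''\|^2$, and $\mathbb E\|z_2''\|^4=O(L^{10})$. So $\mathbb E\,R(t)^4=O(L^{-2})$ uniformly in $t$.

Finally, $R^2$ is a trigonometric polynomial of degree at most $2L$. The Cauchy–Schwarz inequality applied to its coefficients gives

$$\mathbb E\sup_tR(t)^4\le(4L+1)\int_0^1\mathbb E\,R(t)^4\,dt=O(1/L).$$

The integral in (A.4) therefore tends to $\Gamma$, and Slutsky's lemma completes the proof. □

## References

1. Bigot, J., Loubes, J.-M., Vimond, M.: Semiparametric estimation of shifts on compact Lie groups for image registration. Probab. Theory Relat. Fields **152**, 425–473 (2012)
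2. Dalalyan, A.S., Golubev, G.K., Tsybakov, A.B.: Penalized maximum likelihood and semiparametric second-order efficiency. Ann. Stat. **34**(1), 169–201 (2006)
3. Gamboa, F., Loubes, J.-M., Maza, E.: Semi-parametric estimation of shifts. Electron. J. Stat. **1**, 616–640 (2007)
4. Gower, J.C.: Generalized Procrustes analysis. Psychometrika **40**(1), 33–51 (1975)
5. Luo, S.: Uncertainty quantification of least squares estimator for generalized orthogonal Procrustes problems. Preprint, arXiv:2612.00054 (2026)
6. Sepanski, M.R.: Compact Lie Groups. Graduate Texts in Mathematics, vol. 235. Springer, New York (2007)
7. Sibson, R.: Studies in the robustness of multidimensional scaling: perturbational analysis of classical scaling. J. R. Stat. Soc. Ser. B **41**(2), 217–229 (1979)
8. ten Berge, J.M.F.: Orthogonal Procrustes rotation for two or more matrices. Psychometrika **42**(2), 267–276 (1977)
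9. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press, Cambridge (1998)
10. Vimond, M.: Efficient estimation for a subclass of shape invariant models. Ann. Stat. **38**(3), 1885–1912 (2010)
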